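# ITERATION LOWER BOUNDS FOR SEMISMOOTH NEWTON METHODS ON GAUSSIAN LORENTZ EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chen and Pan proposed two undamped semismooth Newton methods for Lorentz eigenvalues, based on the natural equation and on the normal equation. We prove that, from their random starting points, both methods need at least polynomially many iterations on typical Gaussian problems. Take a single Lorentz cone and an $n\times n$ Gaussian symmetric matrix of norm about $2\sigma$, with $\sigma>1/2$ fixed. With probability tending to one, the residual stays above $n^{1/2-\varepsilon}$ during the first $n^{1/2-\varepsilon}$ iterations of the normal equation method, and during the first $n^{1/30}$ iterations of the natural equation method. Ill-conditioning of the root is not the cause. For $1/2<\sigma<\sqrt2$, with probability tending to one, each equation has a unique root, surrounded by a ball of quadratic convergence whose radius does not depend on $n$.

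## 1. INTRODUCTION

Let $K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}: x_1\ge\|x_2\|\}$, and let $z_+$ be the projection of $z$ onto $K^n$. The *Lorentz eigenvalue problem* [11] for a matrix $A$ asks for $\lambda\in\mathbb R$ and $x\neq0$ with

$$x\in K^n,\qquad Ax-\lambda x\in K^n,\qquad \langle x,Ax-\lambda x\rangle=0.\tag{1.1}$$

Following the work of Adly and Seeger [2] on the orthant, Chen and Pan [6] applied Newton's method with full steps to

$$\Phi(x,y,\lambda)=\begin{pmatrix}x-(x-y)_+\\ Ax-\lambda x-y\\ x_1-1\end{pmatrix},\qquad \Psi(z,\lambda)=\begin{pmatrix}Az_+-(1+\lambda)z_++z\\ z_1-1\end{pmatrix}.$$

The two methods are called SNM1 and SNM2. (We have doubled the vector variables of [6], which does not affect the iterations.) Both start from a vector $\xi$ drawn uniformly from a centered cube. SNM1 takes $x^0=\xi$, its Rayleigh quotient $\lambda^0$, and $y^0=A\xi-\lambda^0\xi$. SNM2 takes $z^0=\xi$ and the Rayleigh quotient of $\xi_+$ or of $\xi$. We allow any $\xi$ that is independent of $A$ and satisfies, with probability tending to one,

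$$|\xi_1|\le C_0,\qquad C_0^{-1}\sqrt n\le\|\xi_2\|\le C_0\sqrt n\tag{1.2}$$

for a constant $C_0$.

The theory in [6] is local; see [1] for further Newton methods for (1.1). In the experiments of [6], the iteration counts barely depend on $n$ for Lyapunov and Stein transformations, but grow with $n$ for random matrices. We ask whether the local theory could be extended to a constant or polylogarithmic iteration bound for typical, well-scaled, well-conditioned problems.

The answer is no. Put $N=n-1$. Write $A\sim\mathrm{GOE}(\sigma)$ if $A$ is symmetric with independent centered Gaussian entries, of variance $\sigma^2/N$ above the diagonal and $2\sigma^2/N$ on it. For fixed $\sigma>1/2$ and $\varepsilon>0$, we prove that the following hold with probability tending to one.

- The residual of SNM1 exceeds $n^{1/2-\varepsilon}$ for $n^{1/30}$ iterations (Theorem 4.2).
- The residual of SNM2 exceeds $n^{1/2-\varepsilon}$ for $n^{1/2-\varepsilon}$ iterations (Theorem 4.5).
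- If also $\sigma<\sqrt2$, both systems have a unique, uniformly well-conditioned root (Proposition 5.1).

The reason is that each step solves a linear system whose shift lies inside the spectrum of a submatrix of $A$. The solution has norm about $\sqrt n$, so the next shift differs by only about $1/\sqrt n$. The main work is to exclude rare large jumps over polynomially many steps, although every step uses the same matrix.

The closest negative results we know concern specially chosen data. Ben Gharbia and Gilbert [4] found cycles of the semismooth Newton method for linear complementarity problems. Dussault, Frappier and Gilbert [7] proved a linear iteration lower bound for a globalized version. Batterson and Smillie [3] found open sets on which nonsymmetric Rayleigh quotient iteration fails. We know of no earlier iteration lower bound for SNM1 or SNM2. Our proof borrows two devices: splitting a smooth component off a probability law, as in Nummelin [10], and conditioning a Gaussian vector on adaptive linear observations, as in Bolthausen [5].

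Section 2 contains the probabilistic tools, and Section 3 analyzes one Newton step. The lower bounds are proved in Section 4. Section 5 describes the roots, and Section 6 lists what remains open.

Throughout, $0<\varepsilon\le1/30$ is fixed, which loses no generality, and

$$\eta=N^{-1/2},\qquad \Lambda=N^{\varepsilon/2},\qquad L=N^{\varepsilon'}.$$

We write $X\lesssim Y$ if $X\le L^CY$ for large $N$, with an absolute constant $C$. Finitely many such exponents occur, and none depends on the iteration index. We choose $\varepsilon'>0$ so small that every power of $L$ that occurs is $o(\Lambda)$. "W.h.p." means with probability $1-o(1)$. A dot denotes the inner product, and $|E|$ is the Lebesgue measure of a set $E$.

## 2. PRELIMINARIES

Write $A=\begin{pmatrix}a&c^T\\c&D\end{pmatrix}$ and condition on $\xi$. Both methods commute with orthogonal changes of the last $N$ coordinates. By orthogonal invariance we may therefore assume that $D=\mathrm{diag}(d_1\le\dots\le d_N)$ and $\xi_2=\|\xi_2\|g/\|g\|$, where $a,D,c,g$ are independent and $c,g\sim\mathcal N(0,\sigma^2I/N)$. Let $B=[c\ \ g]$, with rows $B_j\in\mathbb R^2$, and put

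$$R(\mu)=(D-\mu I)^{-1},\quad G(\mu)=B^TR(\mu)B,\quad G'(\mu)=B^TR(\mu)^2B,\quad M_l=B^TD^lB.$$

We use the following consequence of eigenvalue rigidity [8]. Let $\rho_{\rm sc}$ be the semicircle density on $[-2\sigma,2\sigma]$. W.h.p. $\|D\|=2\sigma+o(1)$ and

$$\#\{j:d_j\in J\}=N\int_J\rho_{\rm sc}+O(L^{1/2})\quad\text{for all intervals }J.\tag{2.1}$$

By Chebyshev's inequality, w.h.p.

$$|a|\le L\eta,\quad M_0=\sigma^2I+O(L\eta),\quad M_1=O(L\eta),\quad M_2=\sigma^4I+o(1).\tag{2.2}$$

Since $\sigma>1/2$, we can fix a compact interval $I_0\subset(-2\sigma,0)$ with $-1$ in its interior.

We have $B_jB_j^T=(2\sigma^2/N)E_j\psi_j$, where the $E_j$ are standard exponential, the $\psi_j$ are uniformly random rank-one projectors, and all are independent. Let $Y$ be uniform on $[2,3]$ and let $Z_0$ be an independent standard Gaussian. Then $Y+Z_0/L$ has density at most $1$. Unless $|Z_0|>L$, it lies in $[1,4]$, where the exponential density is at least $e^{-4}$. Hence, at a cost $o(1)$ in total variation, we may assume that

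$$E_j=Y_j+Z_j/L\ \text{ with }Y_j\in[2,3]\quad(j\in S),\qquad E_j=Y_j\quad(j\notin S).$$

Here $S$ contains each index independently with probability $e^{-4}$, and $Z\in\mathbb R^S$ is standard Gaussian given all other variables.

**We now freeze all variables except $Z$.** After discarding an event of probability $o(1)$, we may assume that the spectral estimates hold, that $\max Y_j\le L$, and that (2.2) holds w.h.p. in $Z$. By Hoeffding's inequality we may also assume that, over every range of $\ell$ consecutive indices,

$$\sum_j 1_{j\in S}\,\psi_j\otimes\psi_j=\ell e^{-4}\,\mathbb E(\psi\otimes\psi)+O(\sqrt\ell\log N).\tag{2.3}$$

The form $\mathbb E(\psi\otimes\psi)$ is positive definite on symmetric $2\times2$ matrices. W.h.p. $Z$ lies in the cube $\Omega=[-L,L]^S$. Define

$$\nu(\mu)=\max\Big\{1,\ \frac1{N\min_j|d_j-\mu|}\Big\},\qquad W(\mu)=\{j\in S: L\le N(d_j-\mu)\le 2L\}.$$

**Lemma 2.1.** *Let $Z\in\Omega$, $\mu\in I_0$, $\nu(\mu)<\infty$, and $e=R(\mu)B\beta$ with $\beta\in\mathbb R^2$. Then*

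$$|\beta|\le L\eta\|e\|,\qquad |B^Te|\le L^2\eta\|e\|,\qquad \eta\|e\|\lesssim\nu(\mu)|\beta|.$$

*In particular, $\|G(\mu)\|\lesssim\nu(\mu)$.*

*Proof.* By (2.1) and (2.3), the coordinates in $W(\mu)$ contribute at least a constant times $N|\beta|^2/L$ to $\|e\|^2$. This gives the first bound.

For the second, note that $|B_j|^2=O(L/N)$. By Cauchy–Schwarz, the $O(L)$ indices with $|d_j-\mu|\le L/N$ contribute $O(L\eta\|e\|)$ to $B^Te$. The others contribute $O(L\log N\,|\beta|)=O(L^{3/2}\log N\,\eta\|e\|)$.

The third bound follows from $\sum_j(d_j-\mu)^{-2}\lesssim N^2\nu(\mu)^2$. $\square$

The *data at* $\mu_0,\dots,\mu_k$ are the upper triangular entries of $\sqrt NM_l$ for $l=0,1,2$, and of $G(\mu_i)$ and $G'(\mu_i)/N$ for $i\le k$. They are affine functions of $Z$. We call them *admissible* if they are produced by some $Z\in\Omega$. When all entries but one are fixed, the admissible values of that entry form an interval.

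**Lemma 2.2.** *Let $k\le\sqrt N$. Suppose that $\mu_0,\dots,\mu_k\in I_0$ are not eigenvalues of $D$ and are at mutual distance at least $L^2/N$. Then the covariance matrix of the data is at least $L^{-6}I$.*

*Proof.* The gradient in $Z$ of a linear combination of the data is $f_*+\sum_if_i$, where

$$f_*(j)=N^{-1/2}\sum_{l=0}^2\langle Q_{*l},\psi_j\rangle d_j^l,\qquad f_i(j)=L^{-1/2}\sum_{l=1}^2\langle Q_{il},\psi_j\rangle\Big(\frac{L}{N(d_j-\mu_i)}\Big)^l .$$

The symmetric matrices $Q$ consist of the coefficients of the combination, multiplied by factors of order at least $L^{-5/2}$. It suffices to bound the norm of the gradient below by a constant times $|Q|$.

The sets $W_i=W(\mu_i)$ and $W_*=\{j\in S:0\le d_j\le\sigma\}$ are disjoint. By (2.1) and (2.3), $\|f_i\|^2_{W_i}$ is, up to $o(|Q_i|^2)$, a Riemann sum for

$$e^{-4}\rho_{\rm sc}(\mu_i)\int_1^2\mathbb E\langle Q_{i1}/x+Q_{i2}/x^2,\psi\rangle^2\,dx.$$

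So $\|f_i\|_{W_i}$ is at least a constant times $|Q_i|$. The same argument applies to $f_*$ on $W_*$. For $i\ne l$,

$$\|f_i\|_{W_l}=O\Big(\frac{L|Q_i|}{N|\mu_i-\mu_l|}\Big),\quad \|f_i\|_{W_*}=O\big(\sqrt{L/N}\,|Q_i|\big),\quad\|f_*\|_{W_i}=O\big(\sqrt{L/N}\,|Q_*|\big).$$

The matrix of these off-diagonal coefficients has operator norm $O\big(L^{-1}\log N+\sqrt{(k+1)L/N}\big)=o(1)$. The triangle inequality finishes the proof. $\square$

Suppose now that each $\mu_i$ is chosen as a function of the earlier data. Successive Gaussian conditioning gives the same conditional law as if the points had been fixed in advance. So, under the hypotheses of Lemma 2.2, each of the six new entries $X$ at $\mu_k$ is Gaussian with variance at least $L^{-6}$, given the earlier data and the other five. Consequently

$$\mathbb P(X\in E\mid\text{the other data})\lesssim\sup_{J}|E\cap J|,\tag{2.4}$$

where $J$ ranges over unit intervals. The same holds for each entry of the $\sqrt NM_l$, given the other eight.

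**Lemma 2.3.** *Let $\varphi$ be a semialgebraic function of bounded complexity on an interval of length at most $y$. Let $\Delta_0\ge1/N$ and $x\ge1$. The set where $\Delta_0\le|\varphi'|\le N^3$ and $\nu(\varphi)>x$ has measure $\lesssim\big(y+1/(N\Delta_0)\big)/x$.*

*Proof.* There are $O(\log N)$ dyadic ranges $\Delta\le|\varphi'|\le2\Delta$. Each corresponds to boundedly many intervals on which $\varphi$ is monotone. The image of such an interval has length at most $2\Delta y$, so $\lesssim1+N\Delta y$ eigenvalues lie within $1/N$ of it. Each eigenvalue accounts for a set of measure at most $2/(Nx\Delta)$. $\square$

We apply this lemma only to functions built from a bounded number of arithmetic operations and square roots.

## 3. SEMISMOOTH NEWTON STEPS

We treat both methods together. Put $z=x-y$ for SNM1 and $x=z_+$ for SNM2. Suppose that $z=(\zeta,\rho w)$ with $\|w\|=1$ and $|\zeta|<\rho$, and write

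$$q=\frac{2\zeta}{\rho+\zeta},\qquad \mu=\lambda-1+q,\qquad x=U(\iota,\hat w),\qquad \hat w=w+w^\circ .$$

We call $\mu$ the *shift*. For SNM2 we take $U=(\rho+\zeta)/2$, $\iota=1$ and $w^\circ=0$. For SNM1 we take $U=\|\xi_2\|$ at the start and use (3.5) afterwards.

The derivative $V$ of the projection at $z$ has eigenvalue $1$ on $(1,w)$, eigenvalue $0$ on $(1,-w)$, and eigenvalue $1/(2-q)$ on their orthogonal complement [6, Lemma 2.2]. Also $Vz=z_+$. Hence in both methods the next point $z^+$ and the increment $\delta=\lambda^+-\lambda$ satisfy

$$(A-(1+\lambda)I)Vz^++z^+=\delta x,\tag{3.1}$$

and in SNM1 we have $x^+=Vz^+$. Substitute

$$z^+=\alpha\big(t,\ (2-q)u-(t-q)w\big),\qquad w\cdot u=1,\qquad\delta=\alpha(\tau-t+q)/U .$$

Then $Vz^+=\alpha(1,u)$. With $R=R(\mu)$, equation (3.1) becomes

$$c\cdot u+(1+\iota)(t-q)-\iota\tau=1+\lambda-a-q,\qquad u=R\big(-c+\tau\hat w-(t-q)w^\circ\big).\tag{3.2}$$

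Eliminating $u$ and writing $G=G(\mu)$, we obtain

$$\begin{pmatrix}w\cdot R\hat w&-w\cdot Rw^\circ\\ c\cdot R\hat w-\iota&1+\iota-c\cdot Rw^\circ\end{pmatrix}\begin{pmatrix}\tau\\t-q\end{pmatrix}=\begin{pmatrix}1+c\cdot Rw\\1+\lambda-a-q+G_{11}\end{pmatrix}.\tag{3.3}$$

If this matrix is nonsingular, the solutions of (3.1) form a line parametrized by $\alpha$. The normalization gives $\alpha=1$ for SNM1 and $\alpha=1/t$ for SNM2. The step is then well defined, provided that $t\neq0$ in SNM2. Put

$$\varrho^2=(2-q)^2(\|u\|^2-1)+(2-t)^2 .\tag{3.4}$$

Then $w^+=\pm\big((2-q)u-(t-q)w\big)/\varrho$, and

$$\begin{aligned}&\text{SNM1:}&&q^+=\frac{2t}{\varrho+t},\quad U^+=\frac1{\iota^+}=\frac{\varrho}{2-q},\quad (w^\circ)^+=\frac{t-q}{\varrho}\,w;\\ &\text{SNM2:}&&q^+=\frac1{U^+}=\frac{2|t|}{\varrho+|t|}.\end{aligned}\tag{3.5}$$

Step $k$ leads from iterate $k$ to iterate $k+1$ and has shift $\mu_k$. We omit the index $k$ where possible. Define $\nu_k=\nu(\mu_k)$, $b_0=1$, and, for $k\ge1$,

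$$b_k=\max\Big\{1,\frac{\eta}{\min_{i<k}|\mu_i-\mu_k|}\Big\},\qquad h_k=\mu_{k-1}-\mu_k,\qquad H_k=\max\{1,|h_k|/\eta\}.$$

An *old vector* at step $k$ is a vector with a given representation

$$v=Bp_0+DBp_1+\sum_{i<k}e_i,\qquad e_i=R(\mu_i)B\beta^i.$$

Its *size* is $[v]=|p_0|+|p_1|+\sum\|e_i\|$. Set

$$R_0v=Bp_1+\sum_{i<k}\frac{e_i}{\mu_i-\mu},\qquad F(v)=p_0+\mu p_1+\sum_{i<k}\frac{\beta^i}{\mu-\mu_i}\in\mathbb R^2.$$

The resolvent identity gives

$$Rv=R_0v+RBF(v),\quad B^TRv=B^TR_0v+GF(v),\quad v'\cdot Rv=v'\cdot R_0v+F(v)\cdot B^TRv'.\tag{3.6}$$

For admissible data and shifts in $I_0$, Lemma 2.1 and (2.2) give

$$\|v\|=O([v]),\qquad[R_0v]\le b[v]/\eta,\qquad|F(v)|+|B^TR_0v|\lesssim b[v].\tag{3.7}$$

By induction, $w$ and $w^\circ$ are old vectors, because

$$u=e+\tau R_0\hat w-(t-q)R_0w^\circ,\quad e=RB\beta,\quad\beta=(-1,0)+\tau F(\hat w)-(t-q)F(w^\circ).\tag{3.8}$$

Partial fractions express all inner products of old vectors through the data at $\mu_0,\dots,\mu_{k-1}$. These *earlier data* therefore determine $\mu_k$. The new data enter (3.3) only through $G$. The matrix $G'$ enters (3.4) only through $\|e\|^2=\beta^TG'\beta$.

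We shall establish the following estimates at each step:

$$\beta_1=-1+o(1),\quad1\lesssim\eta\|e\|\lesssim\nu,\quad|t|\lesssim\eta\|e\|,\quad[u-e]\lesssim\eta b\|e\|,\quad\varrho=(2+o(1))\|e\|.\tag{3.9}$$

By (3.5), their validity at step $k-1$, together with $[w_{k-1}]=O(1)$, implies

$$|q_k|+[w_k^\circ]\lesssim\eta,\qquad U_k\gtrsim1/\eta,\qquad0<\iota_k\le1,\qquad[w_k-e^-]\lesssim\eta b_{k-1}.\tag{3.10}$$

Here $e^-=\pm(2-q)e/\varrho$ is formed from the quantities of step $k-1$.

**Lemma 3.1.** *W.h.p. step $0$ is well defined and satisfies (3.9), and*

$$|\lambda^0|+|q_0|+|\delta_0|\lesssim\eta,\qquad\nu_0\lesssim1,\qquad|t_0|\gtrsim1.$$

*Apart from admissibility, the event required depends only on $M_0,M_1,M_2$ and $G(\mu_0)$.*

*Proof.* We have $\hat w=g/\|g\|$. In SNM2, $w=\hat w$. In SNM1, $\iota=O(\eta)$ and

$$\zeta=(1+\lambda^0-a)\xi_1-c\cdot\xi_2,\qquad\rho w=((1+\lambda^0)I-D)\xi_2-\xi_1c.$$

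Thus (1.2) and (2.2) give $\lambda^0,q_0=O(L\eta)$ and $\rho\asymp\sqrt N$. As functions of $\sqrt N(M_1)_{22}$, the number $\lambda^0$ has derivative of order $\eta$, while $q_0$ has derivative $O(L\eta^2)$. By (2.4) and Lemma 2.3, $\nu_0\lesssim1$ w.h.p. In particular $\|G\|\lesssim1$.

Let $\Delta$ be the determinant in (3.3). By (3.6), both $\Delta$ and $t\Delta$ are polynomials of degree at most two in $G$, and their coefficients converge as $N\to\infty$. On $G_{12}=0$ the limits are

$$\Delta=(1+\iota)P,\qquad t\Delta=(1+G_{11})P+\iota.$$

Here $\iota=1$ and $P=G_{22}/\sigma^2$ for SNM2, while $\iota=0$ and $P=(2G_{22}/\sigma^2-1)/\sqrt{1+\sigma^2}$ for SNM1. So neither limit polynomial is zero.

By the Remez inequality, each polynomial has modulus at most $x$ only on a subset of $\{\|G\|\lesssim1\}$ of volume $\lesssim\sqrt x$. By Lemma 2.2, $G$ has conditional density $\lesssim1$. Hence $|\Delta|,|t\Delta|\gtrsim1$ w.h.p., so $|\tau|\lesssim1$ and $1\lesssim|t|\lesssim1$.

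The first components of $F(\hat w)$ and $F(w^\circ)$ are $O(\eta)$. Therefore $\beta_1=-1+o(1)$, $|\beta|\lesssim1$ and $[u-e]\lesssim1$. Lemma 2.1 and the formula for $\delta$ give the remaining claims. $\square$

Call step $k\ge1$ *regular* if

$$\mu_k\in I_0\qquad\text{and}\qquad\eta\,b_{k-1}b_k\nu_kH_k\le1/\Lambda.$$

The shift of a regular step is at distance at least $\Lambda/N$ from all earlier shifts, as Lemma 2.2 requires.

**Lemma 3.2.** *Suppose that Lemma 3.1 applies, the data are admissible, steps $1,\dots,k$ are regular, and (3.10) holds. Then (3.3) is nonsingular at step $k$, (3.9) holds, $[w]=O(1)$, and*

$$\tau=o(1),\qquad\frac{|\tau|}{|h|}\lesssim\eta b\|e\|,\qquad\frac{\partial t}{\partial G_{11}}=\frac{1+o(1)}{1+\iota}.$$

*For SNM2, also $|\tau|\lesssim\eta(H+\nu)$.*

*Proof.* We use $\eta/b\le|h|\le\eta H$ and regularity throughout. By (3.10), $\|e^-\|=1+o(1)$ and $[w]=1+o(1)$. Let $v$ be $w$ or $\hat w$. Applying Lemma 2.1 to $e^-$ and (3.7) to $v-e^-$ gives

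$$[hR_0v-e^-]=o(1),\qquad|F(v)|+|B^TR_0v|\lesssim\eta/|h|.\tag{3.11}$$

Since $\|G\|\lesssim\nu$, it follows from (3.6) that

$$h\,w\cdot R\hat w=1+o(1),\quad|B^TRv|\lesssim\nu\eta/|h|,\quad|w\cdot Rw^\circ|\lesssim b,\quad|c\cdot Rw^\circ|\lesssim\eta\nu b .$$

Multiply the first row of (3.3) by $h$. The diagonal entries become $1+o(1)$ and $1+\iota+o(1)$. The product of the off-diagonal entries has modulus $\lesssim|h|b(1+\nu\eta/|h|)$, and so is $o(1)$. The two entries on the right side have moduli $\lesssim|h|+\eta\nu$ and $\lesssim\nu$. Cramer's rule gives

$$|t-q|\lesssim\nu,\qquad|\tau|\lesssim|h|\nu b,$$

and $|\tau|\lesssim|h|+\eta\nu$ when $w^\circ=0$.

Hence $\tau=o(1)$, and (3.8) gives $\beta=(-1,0)+o(1)$ and $c\cdot(u-e)=o(1)$. Lemma 2.1 and the first equation of (3.2) now yield $\eta\|e\|\lesssim\nu$ and

$$L\eta\|e\|\ge\tfrac12,\qquad|t|\le|c\cdot e|+O(1)\le2L^2\eta\|e\|.\tag{3.12}$$

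Next,

$$|w\cdot e|=|\beta\cdot B^TR_0w+F(w)\cdot B^Te|\lesssim\eta b\|e\|.$$

Inserting (3.8) into $w\cdot u=1$ gives $|\tau|/|h|\lesssim\eta b\|e\|$. Then (3.8) gives $[u-e]\lesssim\eta b\|e\|$, and (3.4) gives $\varrho=(2+o(1))\|e\|$.

Finally, differentiate (3.3) in $G_{11}$. The derivative of $(\tau,t)$ solves the same linear system with right side $-\beta_1(F(w)_1,1)$. Since $|hF(w)|\lesssim\eta$, Cramer's rule gives the stated derivative. $\square$

The hidden exponents do not grow when this lemma is iterated. Those for $q$, $w^\circ$ and $U$ in (3.10) are reset by the explicit bounds (3.12). The exponent for $[w-e^-]$ enters only terms that are absorbed by regularity.

Let $\mathbb P_k(\cdot)$ be the conditional probability, given the earlier data, that an event occurs and that the data including $\mu_k$ are admissible. Under the hypotheses of Lemma 3.2, $t$ is a bi-Lipschitz function of $G_{11}$ on its admissible interval. So (2.4) applies to $t$ there. In particular,

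$$\mathbb P_k(|t_k|\le x)\lesssim x.\tag{3.13}$$

## 4. LOWER BOUND RESULTS

We begin with an estimate for both methods. It uses the randomness in $G'_{11}$ to spread out the next shift.

**Proposition 4.1.** *Let $1\le T\le2N^{1/30}$. For either method, w.h.p. all steps $1\le k\le T$ are regular and well defined, and for $0\le k\le T$,*

$$\nu_k\lesssim T,\qquad b_k\lesssim T^6,\qquad|t_k|\gtrsim1/T,\qquad|\delta_k|\lesssim\eta T.$$

*Proof.* Lemma 3.1 covers $k=0$. Suppose that all the bounds hold before step $k$, and that those on $\nu_k$ and $b_k$ hold. Then $H_k\lesssim T$, $|\mu_k+1|\lesssim\eta T^2$, and

$$\eta b_{k-1}b_k\nu_kH_k\lesssim\eta T^{14}\lesssim N^{-1/30}\le\Lambda^{-2}.$$

So step $k$ is regular. By (3.13), $|t_k|\gtrsim1/T$ except with probability $1/(LT)$. For SNM1, $|\delta|=|\tau-t+q|/U\lesssim\eta\nu$. For SNM2,

$$\delta=-q+q(q+\tau)/t,\tag{4.1}$$

and $|q+\tau|/|t|\lesssim\eta T^2$. This proves the bound on $\delta_k$.

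It remains to bound $\nu_{k+1}$ and $b_{k+1}$ for $k\ge0$. Fix all data except $X=G'_{11}(\mu_k)/N$. Then $t$, $\tau$ and $\delta$ are fixed, and $\partial\varrho^2/\partial X=(2-q)^2\beta_1^2N$. By (3.5) and (3.9), $\mu_{k+1}$ is monotone in $X$, and

$$\eta\gtrsim\Big|\frac{\partial\mu_{k+1}}{\partial X}\Big|\asymp\frac{|t|N}{\varrho^3}\gtrsim\frac{\eta}{T^4}.$$

In particular this derivative exceeds $1/N$. By (2.4) and Lemma 2.3 with $\Delta_0=1/N$, the event $\nu_{k+1}>x$ has probability $\lesssim1/x$. The exponent here does not depend on those in the induction hypothesis.

The event $b_{k+1}>x$ requires $\mu_{k+1}$ to lie in a set of measure at most $2(k+1)\eta/x$. It therefore has probability $\lesssim T^5/x$.

Choose first the exponents for $\nu$ and $t$, and then the exponent for $b$, so that each step fails with probability $O(1/(LT))$. A union bound completes the proof. $\square$

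**Theorem 4.2.** *Fix $\sigma>1/2$ and $\varepsilon>0$. Let $A\sim\mathrm{GOE}(\sigma)$, and start SNM1 from an independent $\xi$ satisfying (1.2). W.h.p., for all $k\le n^{1/30}$, the iterates are well defined, $\lambda^k=o(1)$, and*

$$\|\Phi(x^k,y^k,\lambda^k)\|\ge n^{1/2-\varepsilon}.$$

*Proof.* Apply Proposition 4.1 with $T=n^{1/30}$. It gives $|\lambda^k|\lesssim\eta T^2$. The first entry of $\Phi$ is $x_1-(\rho+\zeta)/2$, where $x_1=O(1)$, $\zeta=o(\rho)$ and $\rho\gtrsim\sqrt N$. $\square$

To reach the exponent $1/2$ for SNM2, we must tolerate shifts almost as close as $N^{-3/2}$ to an eigenvalue. For this we vary $G_{11}$ instead of $G'_{11}$. Note that $q_k>0$ for $k\ge1$ in SNM2.

**Lemma 4.3.** *Consider SNM2 under the hypotheses of Lemma 3.2, with $H_k\lesssim1$ and $\nu_1\lesssim1$. Fix all data except $G_{11}(\mu_k)$, and use $t$ as the parameter. There are constants with $|\tau_1|\lesssim\eta$ and $|\vartheta|\lesssim q\eta$ such that*

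$$\delta=-q(1-\tau_1)+\vartheta/t.\tag{4.2}$$

*Write $\mu_{k+1}=\varphi(t)$. On any admissible interval of length at most one, for $t\ne0$,*

$$\varphi'(t)=-\frac{\vartheta}{t^2}+\frac{2\,\mathrm{sgn}\,t}{\varrho_0}\,(1+r(t)),\qquad|r(t)|\lesssim\eta b\nu,\tag{4.3}$$

*where $\varrho_0\lesssim\nu/\eta$ is the value of $\varrho$ at any chosen point of the interval.*

*Proof.* Put $f=F(w)$. We first claim that $|f_2|\nu\lesssim\eta/|h|$. For $k=1$ this follows from (3.11). Let $k\ge2$. At step $k-1$ we have $\beta_2=\tau F(w)_2$, so Lemma 3.2 and (3.11) give $|\beta_2|\lesssim\eta^2b_{k-1}\|e\|$. Thus the second component of the coefficient of $e^-$ has modulus $\lesssim\eta^2b_{k-1}$. With (3.7) and (3.10), this gives $|f_2|\lesssim\eta b_{k-1}b_k$. The claim now follows from regularity.

Subtract $f_1$ times the second row of (3.3) from the first. Since $w^\circ=0$ and $\iota=1$, we obtain

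$$\big(w\cdot Rw-f_1(c\cdot Rw-1)\big)\tau-2f_1(t-q)=1+c\cdot R_0w+f_2G_{12}-f_1(1+\lambda-a-q).$$

By (3.6), $G_{11}$ cancels from this equation. The coefficient of $\tau$ is $(1+o(1))/h$. Both $f_1$ and the right side have modulus $\lesssim\eta/|h|$. Hence $\tau=\tau_0+\tau_1t$ with constants $|\tau_0|,|\tau_1|\lesssim\eta$. Now (4.1) gives (4.2), with $\vartheta=q(q+\tau_0)$.

Next differentiate $\|u\|^2=\|e+\tau R_0w\|^2$ in $t$. The dependence through $\tau$ contributes $2\tau_1\,u\cdot Rw$. This has modulus $\lesssim b\nu\|e\|$, because $\|Rw\|\lesssim b\nu/\eta$. By (3.6), the explicit dependence on $G_{11}$ contributes

$$2\tau\beta_1F(R_0w)_1\,\frac{dG_{11}}{dt},$$

which has modulus $\lesssim|\tau|b/|h|\lesssim b\|e\|$. So (3.4) gives $|d\varrho/dt|\lesssim b\nu$.

It follows that the relative variation of $\varrho$ on the interval is $\lesssim\eta b\nu$. Also $|t|/\varrho\lesssim\eta$. Differentiating

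$$\varphi=\lambda-1+\delta+\frac{2|t|}{\varrho+|t|}$$

now gives (4.3). $\square$

**Proposition 4.4.** *Under the hypotheses of Lemma 4.3, the following hold for $1\le x\le\sqrt N$.*

(a) $\mathbb P_k\big(\nu_{k+1}>x\min\{1,|t_k|\}\big)\lesssim1/x+\eta b_k\nu_k$.

(b) *Suppose also that $\mu_i\ge\lambda^k-1$ for all $i\le k$, and that each interval of length $\eta$ contains $\lesssim1$ of these shifts. Then*

$$\mathbb P_k\big(|t_k|\ge\Lambda\eta,\ b_{k+1}\nu_{k+1}>x\big)\lesssim\nu_k/x+\eta b_k\nu_k.$$

*Proof.* By (2.4), it suffices to bound the measure of the relevant admissible $t$ in each unit interval.

(a) If $|t|\ge1$, then $|\vartheta|/t^2\lesssim\eta^2$, so (4.3) gives $|\varphi'|\ge1/\varrho_0\ge1/N$. Lemma 2.3 then gives measure $\lesssim1/x$.

The set $|t|\le2/x$ has measure $4/x$. Cover the remaining values by $O(\log N)$ intervals on which $y/2\le|t|\le y$, with $2/x\le y\le1$. Put $\Delta_0=1/(Ny)$. By (4.3), the inequality $|\varphi'|\le\Delta_0$ implies

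$$\Big|\frac{\vartheta\varrho_0}{2t^2}-\mathrm{sgn}\,t\Big|\lesssim\varrho_0\Delta_0+\eta b\nu.$$

Since $\vartheta\varrho_0$ is constant on the interval, this confines $t$ to a set of measure $\lesssim y(\varrho_0\Delta_0+\eta b\nu)\lesssim\eta b\nu$. On the rest of the interval, Lemma 2.3 shows that $\nu(\varphi)>xy/2$ only on a set of measure $\lesssim1/x$. Summing over the intervals proves (a).

(b) When $|t|\ge\Lambda\eta$, (4.2) gives $\delta=-(1+o(1))q$. There are two cases.

Suppose that $q^+\le q/2$. Then $\mu_{k+1}\le\lambda^k-1-q/3$, so the new shift is at distance at least $q/3\geq q^+/2$ from all earlier ones. Hence

$$b_{k+1}\lesssim1+\eta/q^+\lesssim\nu/\min\{1,|t|\},$$

and the required bound follows from (a).

Suppose that $q^+>q/2$. Then $q\le4|t|/\varrho$, so $|\vartheta|/t^2\lesssim1/(\Lambda\varrho)$. By (4.3), $|\varphi'|\ge1/\varrho\gtrsim\eta/\nu$. Moreover, $\mu_{k+1}$ lies in a fixed interval of length $\lesssim\eta$ around $\mu_k$. Since $\varphi$ has boundedly many monotone pieces, it suffices to show that the points of this interval with $b_{k+1}\nu_{k+1}>x$ have measure $\lesssim\eta/x$.

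For $1\le p\le x$, the points with $b_{k+1}\ge p$ are covered by $\lesssim1$ intervals of length $\eta/p\ge1/N$. Taking $p=x$ disposes of the points with $b_{k+1}\ge x$. By (2.1), the condition $\nu_{k+1}>x/(2p)$ holds on a fraction $\lesssim p/x$ of each covering interval. Summing over the dyadic ranges $p\le b_{k+1}<2p$ finishes the proof. $\square$

**Theorem 4.5.** *Fix $\sigma>1/2$ and $\varepsilon>0$. Let $A\sim\mathrm{GOE}(\sigma)$, and start SNM2 from an independent $\xi$ satisfying (1.2). W.h.p., for all $k\le n^{1/2-\varepsilon}$, the iterates are well defined, $\lambda^k=o(1)$, and*

$$\|\Psi(z^k,\lambda^k)\|\ge n^{1/2-\varepsilon}.$$

*Moreover, $kn^{-1/2-\varepsilon}\le-\lambda^k\le kn^{-1/2+\varepsilon}$ for $n^\varepsilon\le k\le n^{1/2-\varepsilon}$.*

*Proof.* Put $T=\lceil n^{1/2-\varepsilon}\rceil$. For $1\le k\le T$, let $\mathcal G_k$ be the event that:

- the conclusions of Lemma 3.1 hold and $\nu_1\lesssim1$, with the exponent given by Proposition 4.1 for one step;
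- the data before step $k$ are admissible and steps $1,\dots,k$ are regular;
- $|t_i|\ge\Lambda\eta$ for $1\le i<k$.

This event is determined by the data before step $k$. On it, induction with (3.10) and (4.2) gives $H_i\lesssim1$ for $i\le k$, and

$$\lambda^{i+1}-\lambda^i=-(1+o(1))q_i,\qquad0<q_i\lesssim\eta\qquad(1\le i<k).\tag{4.4}$$

We show that $\mathcal G_T$ holds w.h.p.

*Step 1: the eigenvalue estimates drift downward.* On $\mathcal G_{i+2}$, (3.5) and (3.9) give $q_{i+2}\gtrsim\eta|t_{i+1}|/\nu_{i+1}$. Condition on data before step $i$ for which $\mathcal G_i$ holds. By Proposition 4.4(a) and (3.13), there is an absolute $C$ such that

$$\mathcal G_{i+2}\cap\{q_{i+2}<L^{-C}\eta\}$$

has conditional probability at most $1/2$. Iterate this two steps at a time and take a union bound. Except with probability $O(N2^{-L/2})$, whenever $\mathcal G_k$ holds we then have:

$$\text{among any }\lceil L\rceil\text{ consecutive terms of }q_1,\dots,q_k,\text{ one is at least }L^{-C}\eta.\tag{4.5}$$

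By (4.4) and (4.5),

$$\lambda^i-\lambda^j\ge\tfrac12L^{-C}\eta\,\big\lfloor(j-i)/\lceil L\rceil\big\rfloor\qquad(1\le i\le j\le k).\tag{4.6}$$

Recall that $\mu_i=\lambda^i-1+q_i$ and $|\mu_0-(\lambda^1-1)|\lesssim\eta$. So there is an integer $k_0\lesssim1$ such that both extra hypotheses of Proposition 4.4(b) hold for $k\ge k_0$.

By Proposition 4.1 for $k_0$ steps, w.h.p. $\mathcal G_{k_0}$ holds and $b_{k_0}\nu_{k_0}\lesssim1$. For $k\ge k_0$, let $\mathcal G_k^*$ be the intersection of $\mathcal G_k$, the event (4.5), and this last bound.

*Step 2: the expected losses stay bounded.* Put

$$X_k=\mathbb E[\nu_k1_{\mathcal G_k^*}],\qquad Y_k=\mathbb E[b_k\nu_k1_{\mathcal G_k^*}].$$

On $\mathcal G_{k+1}^*$, regularity gives $b_{k+1}\nu_{k+1}\le\sqrt N/\Lambda$. Integrate the two bounds of Proposition 4.4 over $1\le x\le\sqrt N/\Lambda$. For an absolute $C_1$, this gives

$$X_{k+1}\le L^{C_1}(1+Y_k/\Lambda),\qquad Y_{k+1}\le L^{C_1}(1+X_k+Y_k/\Lambda).$$

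Enlarge $C_1$ so that $X_{k_0},Y_{k_0}\le L^{C_1}$. Since $\Lambda\ge4L^{2C_1}$, induction gives $X_k\le2L^{C_1}$ and $Y_k\le4L^{2C_1}$ for $k_0\le k\le T$.

*Step 3: regularity persists.* Suppose that $\mathcal G_k^*$ holds, $Z\in\Omega$ and $|t_k|\ge\Lambda\eta$. Then $H_{k+1}\lesssim1$ and $|\mu_{k+1}+1|\lesssim T\eta$, so $\mu_{k+1}\in I_0$. Thus $\mathcal G_{k+1}$ can fail only if

$$b_{k+1}\nu_{k+1}\gtrsim\frac{\sqrt N}{\Lambda b_k}.$$

By (3.13) and Proposition 4.4(b),

$$\mathbb P\big((\mathcal G_k^*\cap\{Z\in\Omega\})\setminus\mathcal G_{k+1}\big)\lesssim\Lambda\eta(1+Y_k)\lesssim\Lambda\eta.$$

The sum over $k<T$ is $\lesssim1/\Lambda$. With Step 1, this shows that $\mathcal G_T^*$ holds w.h.p.

The statements on $\lambda^k$ now follow from (4.4) and (4.6). The first entry of $\Psi$ is

$$U(a-\lambda-1+c\cdot w)+\zeta.$$

Here $U\gtrsim\sqrt N$ and $\zeta=O(1)$, while $a$ and $\lambda$ are $o(1)$. Also $c\cdot w=o(1)$, by (2.2) for $k=0$ and by Lemma 2.1 and (3.10) for $k\ge1$. This proves the residual bound. $\square$

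## 5. THE ROOTS OF THE TEST PROBLEMS

We now check that these problems are well posed. Part (a) below is the Lorentz cone form of a known phenomenon, the trivialization of a random quadratic function on a sphere by a linear term [9].

**Proposition 5.1.** *Let $A\sim\mathrm{GOE}(\sigma)$. W.h.p. the following hold.*

(a) *For any $\sigma>0$, possibly depending on $n$, problem (1.1) has exactly one solution with $x_1=1$. It has $x=(1,u)$, $\|u\|=1$ and $Ax-\lambda x=s(1,-u)$, where*

$$\lambda=-(\sqrt2+o(1))\sigma,\qquad s=(1/\sqrt2+o(1))\sigma.$$

*The system $\Psi=0$ has one root if $s<1$ and none otherwise.*

(b) *For fixed $\sigma$, SNM1 converges quadratically from a ball around its root whose radius is independent of $n$. The same holds for SNM2 if $\sigma<\sqrt2$.*

*Proof.* (a) To describe the solutions of (1.1), scale to $\sigma=1$. A solution with $x=(1,u)$ has $Ax-\lambda x=s(1,-u)$, where $s\ge0$, $\|u\|\le1$ and $s(1-\|u\|)=0$. Put $\mu=\lambda-s$. All coordinates of $c$ are nonzero almost surely, so

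$$u=-R(\mu)c,\qquad\|u\|^2=G'_{11}(\mu),\qquad2s=a-G_{11}(\mu)-\mu.$$

The measure $\sum c_j^2\delta_{d_j}$ converges weakly in probability to the semicircle law. On $|\mu|\le2.05$ we have $\int\rho_{\rm sc}(x)(x-\mu)^{-2}dx\ge16/9$. By truncating the kernel and using compactness, w.h.p. $G'_{11}>1$ on this whole interval.

For $|\mu|\ge2.05$, write $\mu=\theta+1/\theta$ with $|\theta|<1$. Uniformly in this range,

$$G_{11}=-\theta+o(1),\qquad G'_{11}=\frac{\theta^2}{1-\theta^2}+o(1),\qquad2s=-1/\theta+o(1).$$

A solution must therefore have $s>0$, $\|u\|=1$ and $\theta=-1/\sqrt2+o(1)$. Exactly one such $\mu$ exists, because $G'_{11}$ is strictly increasing to the left of the spectrum. This gives the stated values of $\lambda$ and $s$.

Return to general $\sigma$. At a root of $\Psi$, the vector $z$ is a positive multiple of $(1-s,(1+s)u)$ with first entry $1$. This is possible exactly when $s<1$.

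(b) At the root, $1-q=s$ and $D-\mu I\succeq(3/\sqrt2-2-o(1))\sigma I$. Write an increment of $z$ as

$$\alpha(1,u)-\alpha'(1,-u)+(2-q)(0,v),\qquad v\perp u.$$

The linear operator of (3.1) maps it, together with $\delta$, to

$$(\alpha s-\alpha')(1,-u)+(A-\mu I)(0,v)-\delta x.$$

The components of this vector in $\{0\}\times u^\perp$, along $(1,u)$, and along $(1,-u)$ determine in turn $v$, $\delta$ and $\alpha s-\alpha'$, with bounds independent of $n$. The normalization row prescribes $\alpha-\alpha'$ in SNM2. In SNM1 it prescribes $\alpha$, once the first block has been used to eliminate the increment of $x$. So the Jacobian has a uniformly bounded inverse, provided in SNM2 that $s$ stays away from $1$.

The point $z$ stays at a fixed positive distance from $K^n\cup(-K^n)$. The Jacobian is therefore uniformly Lipschitz on a ball of fixed radius, and the classical local theorem for Newton's method applies. $\square$

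**Remark 5.2.** The symmetric test matrices in [6] are not rescaled. Their off-diagonal variance is $1/6$, which corresponds to $\sigma=\sqrt{N/6}$. For Gaussian matrices with this variance, Proposition 5.1(a) shows that w.h.p. $\Psi$ has no root at all. This agrees with the complete failure of SNM2 on large single cones in [6, Table 4]. Rescaling to $1/2<\sigma<\sqrt2$ restores the root, but Theorem 4.5 then applies.

## 6. CONCLUSIONS

For $A\sim\mathrm{GOE}(\sigma)$ with fixed $1/2<\sigma<\sqrt2$, both methods of [6] have a dimension-free region of quadratic convergence. From the starting points of [6], w.h.p. SNM2 does not reach this region within $n^{1/2-\varepsilon}$ iterations, and SNM1 does not reach it within $n^{1/30}$. A constant or polylogarithmic iteration bound on these problems would require a change in the starting rule, the scaling or the step.

We have proved no upper bound on the number of iterations from these starting points. Theorem 4.5 shows that, in the range it covers, $\lambda^k$ moves at average speed $n^{-1/2+o(1)}$. This suggests that $1/2$ is the right exponent for the time the shift of SNM2 needs to leave the spectrum. The exponent $1/30$ has not been optimized. Our lower bounds do not cover $\sigma\le1/2$, nonsymmetric matrices, or SNM1 on the unscaled matrices of Remark 5.2.
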